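# Discrete Diffusion Samplers with Learned Scores: Error Amplification and Tight Step Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models are commonly sampled with the Euler method or Tweedie $\tau$-leaping, using a learned score. Liang, Liang, Lai and Shroff gave these two samplers and standard $\tau$-leaping the same guarantee of $\tilde O(d^2S/\varepsilon)$ steps for KL error $\varepsilon$, where $d$ is the sequence length and $S$ is the vocabulary size. The guarantee for $\tau$-leaping has since been improved to $\tilde O(d/\varepsilon)$. We show that the other two samplers do not admit this improvement. Under the original assumptions, with scores clipped at the smallest level that contains all true scores and with non-increasing step sizes, the worst-case complexity is $\tilde\Theta(d^2S/\varepsilon)$ for Tweedie $\tau$-leaping and $\tilde\Theta(dS/\varepsilon)$ for the Euler method. The lower bounds concern the output distribution. They arise because both samplers can amplify the score error by a factor of nearly $d$: a small error on a few tokens steers the sampler into a region that the training loss hardly sees, where it loses a mode of the target. We prove the matching upper bounds by an argument that applies even when the KL divergence between path measures is infinite.

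## 1 Introduction

A discrete diffusion model generates a sequence in $[S]^d$ by approximately reversing a continuous-time Markov chain [2]. The reverse chain depends on ratios of probabilities, called concrete scores, which are learned by minimizing the score-entropy loss [3]. Three ways of simulating it on a fixed time grid are widely used: $\tau$-leaping, the Euler method, and Tweedie $\tau$-leaping.

Liang, Liang, Lai and Shroff [1] analyzed all three. They assume that the score-entropy error is at most $\eta$ and that the estimated scores lie in $[M^{-1},M]$. With horizon $T$, early-stopping time $\delta$ and step-size parameter $\kappa$, their Theorems 2 and 3 bound the error of the output law $p$ by

$$
\mathrm{KL}(q_\delta\|p)\lesssim d(\log S)e^{-T}+\eta+\kappa d^2S\big(T+\log(MS/\delta)\big).\tag{1}
$$

This gives $\tilde O(d^2S/\varepsilon)$ steps. For $\tau$-leaping, Dmitriev, Huang and Wei [5] reduced the count to $\tilde O(d/\varepsilon)$ and removed the bound on the scores. Their theorem does not cover the other two samplers.

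*Question 1: How far can the guarantee for the Euler method and Tweedie $\tau$-leaping be improved under the same assumptions?*

One might expect the same answer for all three, because their transition probabilities agree to first order in the step size. This agreement is how [1] obtains (1) for Euler and Tweedie. However, it holds for a fixed score vector and is not uniform over the vectors that the assumptions allow.

*Question 2: Are the three samplers equally tolerant of score error, and does the clipping level $M$ matter only logarithmically?*

We answer the first question up to logarithmic factors, and the second in the negative.

### 1.1 Our Contributions

**Amplification of score error:** We construct targets and score estimates for which the output KL error is about $\eta d$ for the Euler method once $\kappa M$ exceeds a constant, and about $\eta d\min\{1,\kappa M\}$ for Tweedie $\tau$-leaping (Theorem 1). All transition probabilities in these examples are valid, so no truncation convention is involved. We also show that (1) cannot hold uniformly in $M$ (Proposition 1).

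**Tight step complexities:** We prove matching non-asymptotic upper bounds (Theorem 2). The rate of [1] turns out to be optimal for Tweedie $\tau$-leaping. For the Euler method one factor of $d$ can be removed, but the factor $S$ cannot (Corollary 1). Polynomial dependence on $S$ persists under the tightest time-dependent clipping (Theorem 3).

**Limits of the lower bounds:** The amplification does not occur in total variation. A simple change to the update removes it, and a non-monotone grid reduces it to a logarithmic factor (Theorem 4).

| Sampler | Score estimate | Number of steps | Reference |
|---|---|---|---|
| $\tau$-leaping, Euler, Tweedie | clipped | $\tilde O(d^2S/\varepsilon)$ | [1] |
| $\tau$-leaping | unrestricted | $\tilde O(d/\varepsilon)$ | [5] |
| Leave-one-out | from a valid denoiser | $\tilde O(\mathrm{DTC}/\varepsilon)$ | [6] |
| **Euler** | clipped | $\tilde\Theta(dS/\varepsilon)$ | Corollary 1 |
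| **Tweedie** | clipped | $\tilde\Theta(d^2S/\varepsilon)$ | Corollary 1 |
| Safeguarded Euler, Tweedie | unrestricted | $\tilde O(d/\varepsilon)$ | Theorem 4 |

*Table 1: Steps needed for KL error $O(\varepsilon)$ when $\eta=\varepsilon$ and $\delta=\varepsilon/d$. Clipping is at the smallest constant level containing every true score. DTC is the dual total correlation of the target. Our lower bounds hold for non-increasing step sizes and $d\gtrsim\log^2(dS/\varepsilon)$.*

### 1.2 Related Works

**Upper bounds:** Guarantees for $\tau$-leaping were successively improved in [2, 4, 1, 5]. Dmitriev, Huang and Wei [6] and Chen and Wang [7] obtained rates governed by the dual total correlation for samplers built from posterior marginals. Our Lemma 5 is a version of their telescoping argument and uses the reverse data-processing idea of [7]. We include its proof and do not claim it as new. The sampler of [6] coincides with Tweedie $\tau$-leaping when the score comes from a valid denoiser. Our results show that this requirement cannot be replaced by entrywise bounds on the score.

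**Lower bounds:** A lower bound linear in $d$ for $\tau$-leaping appears in [5]. Wan et al. [9] give a one-step lower bound on the path-measure error of the Euler sampler, and [10] gives an output lower bound for Euler in masked diffusion. These results concern discretization error, whereas ours concern estimation error. Placing score errors on sets of small mass is a standard device [11, 12]. The new part of our construction is forcing the sampler into such a set, with exponentially small failure probability, at polylogarithmic cost.

**Non-realizable scores:** Li et al. [8] observe that a learned score vector need not correspond to any posterior. They measure such violations during sampling and repair them by projection. Our Tweedie examples use vectors of this kind and determine their worst-case cost.

## 2 Preliminaries of Discrete Diffusion Samplers

### 2.1 The Forward Process

Let $X_0\sim q_0$ on $[S]^d$. Each token is independently resampled from the uniform distribution on $[S]$ at rate one. Let $q_u$ be the law of $X_u$, and let $\pi$ be the uniform law on $[S]^d$. We index everything by the forward time $u$. The sampler aims at $q_\delta$, which satisfies $\mathrm{TV}(q_0,q_\delta)\le d\delta$.

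### 2.2 The Reverse Process

Let $x^{i\to a}$ be $x$ with token $i$ replaced by $a$. At time $u$, state $x$ and token $i$, the true score is the vector with entries $r_a=q_u(x^{i\to a})/q_u(x)$. Its estimate is a positive vector $s$ with $s_{x^i}=1$. We suppress $(u,x,i)$ and write

$$
\bar r=\frac1S\sum_a r_a,\qquad \bar s=\frac1S\sum_a s_a,\qquad \ell=\frac1S\sum_aD(r_a,s_a),
$$

where $D(a,b)=a\log(a/b)-a+b$. The score-entropy loss is $\mathcal L_{SE}(u)=\mathbb E_{x\sim q_u}\sum_i\ell$.

True scores lie in $[M_u^{-1},M_u]$, where

$$
M_u:=1+\frac{S}{e^u-1},
$$

and a point-mass target attains both endpoints (Lemma 1). Thus $M_\delta\asymp S/\delta$ is the smallest constant clipping level that never excludes the true score.

### 2.3 The Sampling Process

A grid is a sequence $T=u_0>\dots>u_N=\delta$ with steps $h_k=u_k-u_{k+1}$. As in [1], we require $h_k\le\kappa\min\{1,u_k\}$. The grid is *standard* if equality always holds, in which case $N\asymp(T+\log\delta^{-1})/\kappa$. It is *monotone* if $h_k$ is non-increasing in $k$. Standard and uniform grids are monotone.

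Both samplers start from $\pi$ and update the tokens independently given the current state. Write $h=h_k$ and $\gamma=1-e^{-h}$. Token $i$ moves to $a\ne x^i$ with probability

$$
\textbf{Euler: }\ w_a=\frac hS\,s_a,\qquad\qquad \textbf{Tweedie: }\ w_a=\frac{e^h-1}{S}\,(s_a-\gamma\bar s),\tag{2}
$$

and otherwise stays. The second formula is the Tweedie update of [1, 3] with the matrix exponentials evaluated.

The weights are *valid* if they are non-negative and sum to at most one. Otherwise, we replace negative weights by zero and normalize if the sum exceeds one. Our lower bounds use only valid weights. The output law is denoted by $p$.

### 2.4 Key Notations

Throughout, $S\ge3$, $T\ge2$, $0<\delta\le1/d$, $\kappa\le10^{-3}$, $M\ge1$ and $0<\eta\le1$. The constants $c,C$ and those hidden in $\lesssim$ are universal. A tilde on $O,\Omega,\Theta$ hides logarithmic factors. The all-ones sequence is $\mathbf 1$.

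## 3 Main Results

We work under the two assumptions of [1].

**Assumption 1 (Score estimation error).** $\sum_{k=0}^{N-1}h_k\mathcal L_{SE}(u_k)\le\eta$.

**Assumption 2 (Bounded score estimates).** Every estimated score lies in $[M^{-1},M]$.

### 3.1 Amplification of the Score Error

A simple example already rules out a purely logarithmic dependence on $M$.

**Proposition 1.** *Fix any grid, let $h=h_{N-1}$, and let $M\ge2/h$. For $q_0=\pi$, there is an estimate satisfying Assumption 2, with score error at most $h\log(2/h)+2S^{-d}$, for which Tweedie $\tau$-leaping has $\mathrm{KL}(q_\delta\|p)=\infty$.*

So for this sampler, (1) cannot hold uniformly in $M$. The next theorem shows that the score error is amplified at much smaller step sizes as well.

**Theorem 1.** *Let $M\ge M_\delta$ and $\Lambda=\log(dNM/\eta)$, and suppose that $d\ge C\Lambda$. Consider any grid with $h_k\ge h_*$ whenever $u_k\in(0.1,1]$. In each case below, there are a target and an estimate satisfying Assumptions 1 and 2 with the stated error.*

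*(a) If $h_*M\ge2$, the Euler method has*
$$\mathrm{KL}(q_\delta\|p)\gtrsim\eta\,d/\Lambda^2 .$$

*(b) If $h_*M^2\ge4$, Tweedie $\tau$-leaping has*
$$\mathrm{KL}(q_\delta\|p)\gtrsim\eta\,d\min\{1,h_*M\}/\Lambda^2 .$$

The target is simply a mixture of the uniform law and one point mass. We sketch the proof in Section 4 and give it in full in Appendix C.

**Comparison with $\tau$-leaping:** By [5, Theorem 1], $\tau$-leaping with token addition modulo $S$ has error $O(\eta+d(\log S)e^{-T}+\kappa d\log(S/\kappa))$ under Assumption 1 alone. It therefore does not amplify the error of the estimates in Theorem 1.

### 3.2 Matching Upper Bounds and Step Complexities

Define
$$\mathcal E:=d(\log S)e^{-T}+\eta+\kappa d(T+\log S),\qquad h_{\min}:=\min_kh_k .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\kappa M\le10^{-3}$. Then the Euler method satisfies $\mathrm{KL}(q_\delta\|p)\lesssim\mathcal E$, and Tweedie $\tau$-leaping satisfies*
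$$
\mathrm{KL}(q_\delta\|p)\lesssim\mathcal E+\eta\,\kappa dM\log(2MS/h_{\min}).
$$

On the standard grid we may take $h_*=\kappa/10$. Theorems 1 and 2 then locate the onset of amplification, up to logarithmic factors, at $\kappa=1/M$ for Euler and $\kappa=1/(dM)$ for Tweedie.

**Comparison with path-measure approaches:** The Tweedie bound cannot be obtained by bounding the KL divergence between the two path laws. Whenever some step has $h_kM^2\ge4$, an allowed score vector gives zero probability to a transition of the true process, and that divergence is infinite. Appendix D instead bounds the mass of the affected paths and finds another route to each output.

**Corollary 1.** *Let $\varepsilon\le1/2$, $\eta=\varepsilon$, $\delta=\varepsilon/d$, $M=M_\delta$, $T=2+\log(d(\log S)/\varepsilon)$ and $\lambda=\log(dS/\varepsilon)$. Let $A$ be at least a sufficiently large universal constant, and suppose that $d\ge CA\lambda^2$. Let $N^\star$ be the least number of steps of a monotone grid on which $\mathrm{KL}(q_\delta\|p)\le A\varepsilon$ for every target and estimate satisfying Assumptions 1 and 2. Then*
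$$
\frac{dS}{\varepsilon}\lesssim N^\star_{\rm Euler}\lesssim\frac{dS}{\varepsilon}\lambda^2,
\qquad\qquad
\frac{d^2S}{A\varepsilon\lambda^2}\lesssim N^\star_{\rm Tweedie}\lesssim\frac{d^2S}{\varepsilon}\lambda^2 .
$$
*Standard grids attain the upper bounds.*

With these parameters, $\eta\kappa dM\asymp\kappa d^2S$. The last term of (1) thus has the right order for Tweedie $\tau$-leaping, although it comes from amplified estimation error and not from discretization.

### 3.3 Lower Bounds under the Tightest Clipping

In Corollary 1, the vocabulary size enters through $M_\delta$, which is a loose bound at times much larger than $\delta$. Clipping separately at each time does not remove the dependence on $S$.

**Theorem 3.** *Consider a standard grid. Let $\Lambda=\log(dNM_\delta/\eta)$ and $d\ge C\Lambda$. In each case below, there are a target and an estimate satisfying Assumption 1, with all scores at time $u_k$ in $[M_{u_k}^{-1},M_{u_k}]$, that have the stated error.*

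*(a) If $\kappa S\ge4$, the Euler method has $\mathrm{KL}(q_\delta\|p)\gtrsim\eta d/\Lambda^2$.*

*(b) If $\kappa dS^2\ge C\Lambda$, Tweedie $\tau$-leaping has $\mathrm{KL}(q_\delta\|p)\gtrsim\eta d\min\{1,\kappa dS\}/\Lambda^2$.*

Suppose that $S\ge d\gg\Lambda^2$. To guarantee error $O(\eta)$ on the standard grid, Euler still needs $\Omega(S)$ steps and Tweedie still needs $\tilde\Omega(d^2S)$ steps.

### 3.4 When the Amplification Can Be Avoided

Define the *safeguarded* version of either sampler by setting

$$
\tilde w_a=\max\Big\{w_a,\frac{hs_a}{2S}\Big\},\qquad W=\sum_{a\ne x^i}\tilde w_a,\tag{3}
$$

and moving to $a\ne x^i$ with probability $\tilde w_a/\max\{1,2W\}$. This has the same order of per-step cost as (2).

**Theorem 4.** *Under Assumption 1, the following hold for both samplers.*

*(a) The safeguarded sampler satisfies $\mathrm{KL}(q_\delta\|p)\lesssim\mathcal E$.*

*(b) The unmodified sampler satisfies $\mathrm{TV}(q_\delta,p)\lesssim\sqrt{\mathcal E}$.*

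*(c) Split each step $h_k$ of a standard grid into a step $h_k-\zeta$ followed by a step $\zeta=\kappa^2\delta/M^2$. If Assumptions 1 and 2 hold on the resulting grid, the unmodified sampler satisfies $\mathrm{KL}(q_\delta\|p)\lesssim\mathcal E\log(MS/(\kappa\delta))$.*

By (b), the lower bounds describe the loss of rare modes, which affects log-likelihood much more than total variation. By (c), the monotonicity condition in Corollary 1 cannot simply be dropped.

## 4 Proof Sketch of Theorem 1

Take $q_0=(1-\rho)\pi+\rho\,\delta_{\mathbf 1}$. If the sampler reaches a neighborhood of $\mathbf 1$ with probability only $e^{-\Omega(d)}$, the KL error is $\Omega(\rho d)$. Simply deleting the mode from the score achieves this, but corrupts all $d$ tokens and costs about $\rho d$ in score entropy. We obtain the same effect while paying for only $O(\Lambda)$ tokens.

**Step 1: Steering a few tokens.** Divide the tokens into blocks of size $\Theta(\Lambda)$. Let $Z$ be the set of states in which some block has at least 30% of its tokens different from 1. For Euler, a score of order $1/h$ forces a token to move, so one step pushes the sampler into $Z$. For Tweedie, setting $s_1=\gamma\bar s$ prevents a token from becoming 1, so the sampler can be kept in $Z$. Since $s_1$ may be as small as $1/M$, this only needs $\bar s\approx\max\{1,1/(hM)\}$. This is why Tweedie is vulnerable at smaller steps.

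**Step 2: Acting where the loss is negligible.** At small times, the noisy mode gives $Z$ mass $e^{-\Omega(\Lambda)}$. The uniform component gives exponentially small mass to states with many ones. On the intersection we can change the scores of all $d$ tokens almost for free, and we use this to remove the ones.

**Step 3: Holding the sampler away from the mode.** On states with few ones we supply the score of $\pi$. This is also almost free, and the sampler returns to the mode with probability $e^{-\Omega(d)}$.

## 5 Conclusion

The three samplers agree to first order, but they respond differently to score error. Under the assumptions of [1] and on monotone grids, Tweedie $\tau$-leaping needs $\tilde\Theta(d^2S/\varepsilon)$ steps and the Euler method needs $\tilde\Theta(dS/\varepsilon)$, while $\tilde O(d/\varepsilon)$ steps suffice for $\tau$-leaping. The hard estimates are adversarial. How much of this amplification occurs for trained networks remains an empirical question.

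---

# Appendix

## A Auxiliary Lemmas

All lemmas are proved in Appendix H. For a single step we write $u=u_k$, $v=u_{k+1}$, $h=u-v$ and $\gamma=1-e^{-h}\ge0.99h$. Let $K$ be the law of $X_v$ given $X_u=x$, and let $K^i$ be its $i$-th marginal.

Summing the Tweedie weights in (2) gives

$$
1-\sum_{a\ne x^i}w_a=(1-\gamma\bar s)\Big(1+\frac{e^h-1}{S}\Big).\tag{4}
$$

Hence they are valid exactly when $s_a\ge\gamma\bar s$ for every $a$, including $a=x^i$.

**Lemma 1 (True scores).**

*(a) We have $r_a\in[M_u^{-1},M_u]$, $\ \bar r\le2/\min\{1,u\}$, and $\mathbb E_{q_u}\bar r=1$. Also, $h\bar r\le2\kappa r_a$ for every $a$. In particular, $h\bar r\le2\kappa$.*

*(b) With $s=r$, the Tweedie update of token $i$ has law $K^i$. For $a\ne x^i$, we have $K^i(a)=\alpha_ahr_a/S$ with $\alpha_a\in[1-2\kappa,1+\kappa]$.*

*(c) With $s=r$, either sampler moves a given token with probability at most $2\kappa$.*

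**Lemma 2 (The divergence $D$).** *The function $D$ is jointly convex and homogeneous of degree one, hence subadditive. Moreover:*

*(a) $(\sqrt a-\sqrt b)^2\le D(a,b)\le(a-b)^2/b$. Consequently $b\le2a+2D(a,b)$, $\ a\le2b+2D(a,b)$, and $\bar s\le2\bar r+2\ell$.*

*(b) For $\alpha,\alpha'\in[1/2,2]$, we have $D(\alpha a,\alpha'b)\lesssim D(a,b)+(\alpha-1)^2a+(\alpha'-1)^2b$.*

*(c) If all entries of $r$ and $s$ lie in $[M^{-1},M]$, then $\ell\le\bar s+2\bar r\log M\le3M^2$.*

The lower bounds use two kinds of score vectors.

- The *flat score* $z\ge1$ has $s_a=z$ for all $a\ne x^i$.
- To *seal* a token with $x^i\ne1$ at level $m$, put $b=\max\{1,1/(\gamma m)\}$ and set
$$s_1=\gamma b,\qquad s_a=\frac{Sb-1-\gamma b}{S-2}\quad\text{for }a\notin\{1,x^i\}.$$

**Lemma 3 (Effect of these vectors).** *The weights are valid in each of the following cases.*

*(a) With flat score 1, the token is resampled uniformly with probability $h$ (Euler) or $\gamma$ (Tweedie).*

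*(b) With flat score $S/((S-1)h)\le1.5/h$, the Euler method moves the token surely. We say that the token is evicted.*

*(c) With flat score $z\le1/\gamma$, Tweedie $\tau$-leaping moves the token with probability at least $hz/2$.*

*(d) If $\gamma m^2\ge3$, a sealed token has scores in $[m^{-1},m]$, has $\bar s=b$, and cannot become 1 under Tweedie $\tau$-leaping.*

Let $P^i$ and $\tilde P^i$ be the laws of the updated token under the unmodified and safeguarded samplers. Call a symbol $a\ne x^i$ *weak* if $w_a<hs_a/(2S)$. The Euler method has no weak symbols. For Tweedie, (2) gives

$$
a\text{ is weak}\ \Longrightarrow\ s_a<2h\bar s.\tag{5}
$$

**Lemma 4 (One token).** *Let $\nu$ be a law on $[S]$ with $\nu(a)=\alpha_ahr_a/S$ and $|\alpha_a-1|\le4\kappa$ for all $a\ne x^i$. For either sampler,*
$$
\mathrm{KL}(\nu\|\tilde P^i)+\nu\{a:P^i(a)<\tilde P^i(a)\}\lesssim h\ell+\kappa h\bar r .
$$

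**Lemma 5 (Factorization error; cf. [6, 7]).** *Let $\mathrm{TC}_k=\mathbb E_{x\sim q_{u_k}}\mathrm{KL}(K\|\prod_iK^i)$. Then $\sum_k\mathrm{TC}_k\le5\kappa d\log S$.*

We also use Hoeffding's inequality: a sum of $n$ independent Bernoulli variables exceeds its mean by at least $tn$ with probability at most $e^{-2t^2n}$.

## B Proof of Proposition 1

Here $r\equiv1$. Use the true score except in the last step, where we make two changes.

At each $x\ne\mathbf 1$, seal the first token different from 1 at level $M$. Since $\gamma M\ge1$, we have $\bar s=1$ and $s_1=\gamma$, and all other entries are at least one. Thus $\ell\le\log(1/\gamma)\le\log(2/h)$.

At $x=\mathbf 1$, give the first token the flat score $(S/\gamma-1)/(S-1)\le2/h$. Then $\gamma\bar s=1$, so by (4) the weights are valid and the token surely moves. Here $h\ell\le h\bar s\le2$.

The total score error is at most $h\log(2/h)+2S^{-d}$. No state leads to $\mathbf 1$ in the last step, so $p(\mathbf 1)=0<q_\delta(\mathbf 1)$. ∎

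## C Proof of Theorem 1

Every score not explicitly changed below equals the true score. The *cost* of a change is its contribution to the sum in Assumption 1.

### C.1 Step 1: The target and the exceptional sets

Let $q_0=(1-\rho)\pi+\rho\delta_{\mathbf 1}$, where

$$
\rho=c\,\eta\min\{1,h_*M\}/\Lambda^2 .
$$

Then $q_u=(1-\rho)\pi+\rho\mu_u$. Under $\mu_u$, the tokens are independent and equal 1 with probability $\theta_u=e^{-u}+(1-e^{-u})/S$.

In both parts of the theorem, $\log(N/\rho)\lesssim\Lambda$. Put $\xi=e^{-d/100}$. We choose $c$ small first, and then $C$ so large that $\xi\le\min\{\rho,e^{-3\Lambda}\}$.

Let $n(x)$ be the number of ones in $x$. Partition $[d]$ into blocks with sizes between $L$ and $2L$, where $L=\lceil200\Lambda\rceil$. Define

$$
H=\{n\ge d/2\},\qquad F=\{n\le0.7d\},
$$
$$
Z=\{x:\text{some block has at least 30\% of its tokens different from }1\}.
$$

By averaging over blocks, $F\subseteq Z$. Hoeffding's inequality and a union bound over blocks give

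$$
\pi(H)\le\xi,\qquad q_u(H)\le2\rho,\qquad \mu_u(Z)\le de^{-L/50}\le e^{-3\Lambda}\ \ \text{for }u\le0.2.\tag{6}
$$

We will use three consequences.

**(i) Rare states are cheap.** Suppose that scores are changed within $[M^{-1},M]$, at times $u_k\le1$, on sets of $q_{u_k}$-mass at most $2e^{-3\Lambda}$. By Lemma 2(c), the cost is at most $6dM^2e^{-3\Lambda}\le6\eta/N^3\le\eta/4$. By (6), this applies to $H\cap Z$ at times $u_k\le0.2$.

**(ii) True scores make small moves.** If all tokens different from 1 use the true score, then at most $0.1d$ of them become 1 in one step, except with probability $\xi$. This follows from Lemma 1(c) and Hoeffding's inequality. In particular, such a step from outside $H$ ends with $n\le0.6d$, except with probability $\xi$.

**(iii) A lost mode gives a large error.** If a set $Y$ has $q_\delta(Y)\ge\rho/e$ and $p(Y)\le4N\xi$, then

$$
\mathrm{KL}(q_\delta\|p)\ge D\big(q_\delta(Y),p(Y)\big)\ge\frac\rho e\Big(\frac d{100}-\log\frac{4e^2N}{\rho}\Big)\gtrsim\rho d .
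$$

By (6), $q_\delta(F^c)\ge\rho/e$. It therefore suffices to arrange $p(F^c)\le4N\xi$ at total cost at most $\eta$.

### C.2 Step 2: Holding the sampler in $F$

From some grid time $u\le0.2$ onward, we will give every token flat score 1 at every state in $F$. Call this the *holding rule*.

For neighbors $x$ and $x'=x^{i\to a}$, subadditivity and $\pi(x')=\pi(x)$ give

$$
q_u(x)D(r_a,1)=D\big(q_u(x'),q_u(x)\big)\le\rho D\big(\mu_u(x'),\mu_u(x)\big)\le M^2\mu_u(x).
$$

The last inequality uses Lemmas 1(a) and 2(a). By (6), the holding rule costs at most $dM^2e^{-3\Lambda}\le\eta/4$.

Suppose that the sampler has $n\le0.6d$ when this rule begins. Until it leaves $F$, it agrees with the chain that uses flat score 1 everywhere. Given the starting state, that chain has independent tokens. Its expected number of ones lies between the initial number and $d/S$, so it is at most $0.6d$. By Hoeffding's inequality and a union bound over steps, the sampler ever leaves $F$ with probability at most $N\xi$.

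### C.3 Step 3: The Euler method

Let $j$ be the first index with $u_j\le0.2$. Then $h_j,h_{j+1}\ge2/M$, so eviction in these two steps satisfies Assumption 2. Define the estimate as follows.

- In step $j$, at each $x\in H$, choose a block in which at least half of the tokens are ones, and evict those ones.
- In step $j+1$, at each $x\in H\cap Z$, evict all ones.
- From step $j+2$ onward, apply the holding rule.

By (6) and Lemma 2(c), the first change costs at most $2\rho\cdot2L\,(1.5+4\kappa\log M)\lesssim\rho\Lambda^2$. This is at most $\eta/2$ for small $c$. Each of the other two changes costs at most $\eta/4$.

After step $j$, the sampler is in $Z$ except with probability $\xi$. This is certain if it started in $H$, and follows from (ii) otherwise.

From any state in $Z$, step $j+1$ ends with $n\le0.6d$ except with probability $\xi$. Indeed, either the state is outside $H$ or all its ones are evicted, and (ii) applies in both cases. Step 2 now gives $p(F^c)\le(N+2)\xi$, which proves part (a).

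### C.4 Step 4: Tweedie $\tau$-leaping

All seals are at level $M$. For $u_k\in(0.1,1]$ we have $\gamma M^2\ge3$, which also implies $M\ge40$. Define the estimate in three phases.

- **Phase 1**, $u_k\in(0.2,1]$. At each $x\in H\cap Z$, choose a block witnessing $x\in Z$, and seal all its tokens different from 1.
- **Phase 2**, $u_k\in(0.1,0.2]$. At each $x\in H\cap Z$, seal every token different from 1, and give every other token flat score 40.
- **Phase 3**, $u_k\le0.1$. Apply the holding rule.

*Cost.* In Phase 1, we have $b\le2/\min\{1,h_*M\}$ and $\bar r\le10$. Its cost is therefore at most

$$
2\rho\cdot2L\Big(\frac2{\min\{1,h_*M\}}+20\log M\Big)\lesssim\frac{\rho\Lambda^2}{\min\{1,h_*M\}},
$$

which is at most $\eta/2$ for small $c$. Phases 2 and 3 cost at most $\eta/4$ each.

*The sampler starts Phase 1 in $Z$.* Before Phase 1 the scores are exact. By Lemma 1(b), each token's update is a state-dependent mixture of the one-token reverse kernels $K_\pi$ and $K_\mu$ of the two mixture components.

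Let $G_h$ be the symmetric one-token forward kernel, and let $\mu_u^1$ be a marginal of $\mu_u$. Since $\mu_u^1(a)\le\theta_u\le\theta_v$, we have

$$
K_\mu(a,1)=\frac{\theta_v\,G_h(1,a)}{\mu^1_u(a)}\ge G_h(1,a)=K_\pi(a,1).
$$

Moreover, $K_\mu(a,1)$ is the same for all $a\ne1$, and this value is at most $2\kappa\le K_\mu(1,1)$. Thus $K_\mu$ induces a monotone two-state chain on the indicator that a token equals 1.

Initially $1/S\le\theta_T$. By induction, the sampler's indicators at time $u$ can be coupled below independent Bernoulli$(\theta_u)$ variables. The first grid time in Phase 1 is at least $0.999$, where $\theta_u\le0.6$. At that time the sampler is in $F\subseteq Z$, except with probability $\xi$.

*The sampler stays in $Z$.* By (ii), except with probability $N\xi$, every step of Phases 1 and 2 that starts outside $H$ ends with $n\le0.6d$, and hence in $Z$. A step that starts in $H\cap Z$ surely ends in $Z$, because a witnessing block is sealed. Outside the exceptional events, the sampler therefore remains in $Z$ throughout both phases.

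*The sampler ends Phase 2 with $n\le0.6d$.* In Phase 2, a step from $H\cap Z$ cannot increase $n$. If some step of Phase 2 starts outside $H$, the claim follows by considering the last such step.

Otherwise, the trajectory agrees with that of the chain applying the Phase 2 rule at every state. Phase 2 has length at least $0.09$. In that chain no new ones appear, and by Lemma 3(c) each initial one survives independently with probability at most $e^{-20\cdot0.09}<0.2$. More than $0.6d$ survive with probability at most $\xi$.

Adding the holding error gives $p(F^c)\le(2N+2)\xi\le4N\xi$. By (iii), this proves part (b). ∎

## D Proof of Theorem 2

Let $Q$, $P$ and $\tilde P$ be the laws of the grid path under the true reverse process, the sampler, and its safeguarded version.

### D.1 Step 1: The safeguarded path law

By convexity, $\mathrm{KL}(q_T\|\pi)\le d(\log S)e^{-T}$. By Assumption 1 and $\mathbb E\bar r=1$,

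$$
\sum_k\sum_i\mathbb E_{q_{u_k}}(h_k\ell+\kappa h_k\bar r)\le\eta+\kappa dT.\tag{7}
$$

The chain rule and Lemmas 1(b), 4 and 5 now give

$$
\mathcal K:=\mathrm{KL}(Q\|\tilde P)=\mathrm{KL}(q_T\|\pi)+\sum_k\Big(\mathrm{TC}_k+\sum_i\mathbb E\,\mathrm{KL}(K^i\|\tilde P^i)\Big)\lesssim\mathcal E.\tag{8}
$$

This has not used Assumption 2.

Under the hypotheses of Theorem 2, $W\le2h\bar s\le2\kappa M<1/2$, so the safeguard performs no rescaling. For the Euler method this means $P=\tilde P$, and data processing completes the proof. From now on we consider Tweedie $\tau$-leaping.

### D.2 Step 2: Weak transitions are rare

If a token has a weak symbol, then (5) gives $h\bar s>1/(2M)$. By Lemmas 1(a) and 2(a), $2h\ell\ge h\bar s-4\kappa\ge1/(4M)$. Hence

$$
\sum_k\sum_iQ(\text{token }i\text{ has a weak symbol at step }k)\le8M\eta.\tag{9}
$$

Let $B$ be the set of paths on which some token moves to a weak symbol. Given its current state, the true process moves any given token with probability at most $2\kappa$. Therefore

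$$
\beta:=Q(B)\le16\kappa M\eta\le1/4.\tag{10}
$$

Moves to non-weak symbols have the same probability under $P$ and $\tilde P$, and staying is at least as likely under $P$. Thus $P(\omega)\ge\tilde P(\omega)$ for all $\omega\notin B$.

### D.3 Step 3: Another route to each output

Let $J=\lceil32M\eta\rceil$. Note that $N\ge1/\kappa\ge1000M\ge J$. By (9), there is an index $j\ge N-J$ such that, with $Q$-probability at least $3/4$, no token has a weak symbol at step $j$.

Let $U$ be the intersection of that event with $B^c$, so that $Q(U)\ge1/2$. Data processing gives $\mathcal K\ge Q(U)\log(1/\tilde P(U))-\log2$. Consequently,

$$
P(U)\ge\tilde P(U)\ge e^{-2\mathcal K}/4 .
$$

From a state without weak symbols, step $j$ reaches any prescribed $y$ with probability at least $(h_j/(2MS))^d$. In a later step $k$, the sampler stays at $y$ with probability at least $\prod_i(1-2h_k\bar s)\ge\exp(-4h_k\sum_i\bar s)$. By the Markov property,

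$$
\log\frac1{p(y)}\le2\mathcal K+\log4+d\log\frac{2MS}{h_{\min}}+\Phi(y),\qquad\Phi(y):=4\sum_{k>j}h_k\sum_i\bar s(u_k,y,i).\tag{11}
$$

We next bound the average of $\Phi$. Since $\kappa J<1/2$, we have $u_j\le\delta(1-\kappa)^{-J}\le\delta(1+2\kappa J)$. Using $d\delta\le1$ gives

$$
d(u_j-\delta)\le2\kappa J\le\min\{1,2\kappa+\eta\}.
$$

For $k>j$, it follows that $q_{u_k}(y)\ge e^{-d(u_k-\delta)}q_\delta(y)\ge q_\delta(y)/e$. Hence

$$
\mathbb E_{q_\delta}\Phi\le4e\sum_{k>j}h_k\sum_i\mathbb E_{q_{u_k}}(2\bar r+2\ell)\lesssim d(u_j-\delta)+\eta\lesssim\kappa+\eta.\tag{12}
$$

### D.4 Step 4: Combining the two routes

Write $q_\delta=q'+q''$, where $q'$ and $q''$ are the endpoint masses of $Q$ restricted to $B^c$ and to $B$. Let $p'$ be the endpoint mass of $P$ restricted to $B^c$. Since $p\ge(1-\beta)p'+\beta p$, the log-sum inequality gives

$$
\mathrm{KL}(q_\delta\|p)\le\sum_yq'(y)\log\frac{q'(y)}{(1-\beta)p'(y)}+\sum_yq''(y)\log\frac{q''(y)}{\beta p(y)},
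$$

with the second sum omitted if $\beta=0$.

For the first sum, apply the log-sum inequality again and use $-(1-\beta)\log(1-\beta)\le\beta$. The sum is at most

$$
\beta+\sum_{\omega\notin B}Q(\omega)\log\frac{Q(\omega)}{\tilde P(\omega)}\le\beta+\mathcal K+\tilde P(B)\le3\beta+3\mathcal K.
$$

Here we used $a\log(a/b)\ge-b$ on $B$, followed by $\tilde P(B)\le2\beta+2\mathcal K$ from Lemma 2(a).

For the second sum, use $q''(y)\le\beta$, $\ q''\le q_\delta$, and (11). The sum is at most

$$
\beta\Big(2\mathcal K+\log4+d\log\frac{2MS}{h_{\min}}\Big)+\mathbb E_{q_\delta}\Phi .
$$

The theorem follows from (8), (10) and (12). ∎

## E Proof of Corollary 1

Here $M\asymp dS/\varepsilon$ and $M\ge d$.

*Upper bounds.* Apply Theorem 2 on a standard grid, with $\kappa$ a sufficiently small multiple of $1/(M\lambda)$ for Euler and of $1/(dM\lambda)$ for Tweedie. Since $h_{\min}\ge\kappa\delta$, the error is $O(\varepsilon)$, and $N\lesssim\lambda/\kappa$.

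Decreasing $\kappa$ by a factor of at most two makes the grid end exactly at $\delta$. Indeed, each grid point depends continuously on $\kappa$, and two steps with parameter $\kappa/2$ go no further than one step with parameter $\kappa$.

*Lower bounds.* Take a monotone grid with the required guarantee. We may assume $N\le dM$, so that $\Lambda\lesssim\lambda$. The steps with $u_k\le0.1$ have total length at least $0.04$, so one of them has length at least $1/(25N)$. By monotonicity, Theorem 1 applies with $h_*=1/(25N)$.

For Euler, $h_*M\ge2$ would give an error exceeding $A\varepsilon$, because $d\ge CA\lambda^2$. Hence $N>M/50$.

For Tweedie, if $h_*M^2<4$, then $N>M^2/100\ge dM/100$. Otherwise, Theorem 1(b) forces $\min\{1,h_*M\}\le C'A\Lambda^2/d<1$ for a universal $C'$. This gives $N\gtrsim dM/(A\lambda^2)$. ∎

## F Proof of Theorem 3

We use the notation of Appendix C with $M=M_\delta$.

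**(a)** Use the construction of Appendix C.3 with $h_*=\kappa/10$. The evicting scores lie between 1 and $15/\kappa\le4S\le M_{0.2}$. Every other changed score equals 1. All scores therefore lie in the required range.

**(b)** Take the same form of target, with $\rho=c\eta\min\{1,\kappa dS\}/\Lambda^2$. Since $\kappa dS\ge1/S$, we again have $\log(N/\rho)\lesssim\Lambda$, so (6) and (i)–(iii) hold. Put $t=9\Lambda/d$, so that $\delta<t\le0.1$. Make two changes.

- For $u_k\le3t$, at each $x\in H\setminus\{\mathbf 1\}$, seal the first token different from 1 at level $M_{u_k}$.
- For $u_k\in(t,3t]$, at $x=\mathbf 1$, give every token the flat score $z=1/(2t)$.

*Range and validity.* For $u\le3t$, we have $M_u\ge S/(2u)$ and $\gamma\ge\kappa u/2$. Hence $\gamma M_u^2\ge\kappa dS^2/(216\Lambda)\ge3$ and $b\le1+4/(\kappa S)$. Also, $1\le z\le M_u$ and $\gamma z\le1$. Lemma 3 applies.

*Cost.* We have $\sum_{u_k\le1}h_k/u_k\le\log(1/\delta)\le\Lambda$. The seals thus cost at most

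$$
2\rho\sum_{u_k\le3t}h_k\Big(1+\frac4{\kappa S}+\frac{4\Lambda}{u_k}\Big)\lesssim\rho\Big(\frac{\Lambda}{\kappa dS}+\Lambda^2\Big),
$$

which is at most $\eta/2$ for small $c$. For $u\in(t,3t]$, we have $\theta_u\le1-u/3$, so $q_u(\mathbf 1)\le3^{-d}+e^{-3\Lambda}\le2e^{-3\Lambda}$. By (i), the second change costs at most $\eta/4$.

*The output.* Once $u_k\le3t$, the sampler can enter $\mathbf 1$ only from outside $H$. By (ii), this ever happens with probability at most $N\xi$.

The only other way to output $\mathbf 1$ is to remain there throughout the steps with $u_k\in(t,3t]$. These have total length at least $t$, so by Lemma 3(c) this has probability at most $e^{-dtz/2}=e^{-d/4}\le\xi$.

Thus $p(\mathbf 1)\le(N+1)\xi$, whereas $q_\delta(\mathbf 1)\ge\rho e^{-d\delta}\ge\rho/e$. Apply (iii) with $Y=\{\mathbf 1\}$. ∎

## G Proof of Theorem 4

**(a)** This follows from (8) and data processing.

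**(b)** Let $B$ be the set of paths on which some token update takes a value $a$ with $P^i(a)<\tilde P^i(a)$. Lemma 4 and (7) give $Q(B)\lesssim\mathcal E$. Outside $B$ we have $P\ge\tilde P$, so

$$
\mathrm{TV}(Q,P)=\sum_\omega\big(Q(\omega)-P(\omega)\big)_+\le\mathrm{TV}(Q,\tilde P)+Q(B).
$$

Pinsker's inequality, (8), and $\mathrm{TV}\le1$ give the claim.

**(c)** By (5), no symbol is weak in a step of length $\zeta$. From every state, each token then stays with probability at least $1-2\zeta M$, and takes any prescribed value with probability at least $\zeta/(2MS)$.

Let $P^i$ and $\tilde P^i$ refer to the preceding long step. The kernel of the two steps together is pointwise at least $\prod_i\hat P^i$, where

$$
\hat P^i(a)=\max\Big\{(1-2\zeta M)P^i(a),\ \frac{\zeta}{2MS}\Big\}.
$$

Let $K^i$ be the true marginal over the whole interval of length $h_k$. Since $\zeta\le\kappa h_k$, it satisfies the hypothesis of Lemma 4 with $h=h_k-\zeta$. Separating the values with $P^i(a)<\tilde P^i(a)$ gives

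$$
\sum_aK^i(a)\log\frac{K^i(a)}{\hat P^i(a)}\le\mathrm{KL}(K^i\|\tilde P^i)+4\zeta M+K^i\{P^i<\tilde P^i\}\log\frac{2MS}{\zeta}.
$$

Sum this over the original grid as in (8). Lemma 4, Lemma 5, (7) and $\zeta M\le\kappa h_k$ give the stated bound. ∎

## H Proofs of Auxiliary Lemmas

### H.1 Proof of Lemma 1

Let $\nu_t$ be the law of $X_t^i$ given $X_u^{-i}=x^{-i}$. Then $\nu_u=e^{-u}\nu_0+(1-e^{-u})/S$, and

$$
r_a=\frac{\nu_u(a)}{\nu_u(x^i)},\qquad\bar r=\frac1{S\nu_u(x^i)}.
$$

This gives $r_a\in[M_u^{-1},M_u]$, with both endpoints attained when $\nu_0$ is a point mass. It also gives $r_a\ge(1-e^{-u})\bar r\ge\min\{1,u\}\bar r/2$. The remaining inequalities in (a) follow from $r_{x^i}=1$ and $h\le\kappa\min\{1,u\}$. Finally, $\mathbb E\bar r=S^{-1}\sum_{x,a}q_u(x^{i\to a})=1$.

For $a\ne x^i$, Bayes' rule and $\nu_v=e^h(\nu_u-\gamma/S)$ give

$$
K^i(a)=\frac{\nu_v(a)\,\gamma/S}{\nu_u(x^i)}=\frac{e^h-1}{S}(r_a-\gamma\bar r).
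$$

Part (b) follows from (a) and $1\le(e^h-1)/h\le1+\kappa$. By (2) and (4), either sampler moves the token with probability at most $h\bar r$, which proves (c). ∎

### H.2 Proof of Lemma 2

Joint convexity is the log-sum inequality, and homogeneity is immediate.

**(a)** The upper bound follows from $\log(a/b)\le a/b-1$. The lower bound follows from $\log\sqrt{a/b}\ge1-\sqrt{b/a}$. The consequences use $|\sqrt a-\sqrt b|\le\sqrt{D(a,b)}$ and $D(\bar r,\bar s)\le\ell$.

**(b)** If $a\le16b$, then $\alpha a\le64\alpha'b$. By (a),

$$
D(\alpha a,\alpha'b)\le81\big(\sqrt{\alpha a}-\sqrt{\alpha'b}\big)^2\lesssim(\alpha-1)^2a+D(a,b)+(\alpha'-1)^2b .
$$

If $a>16b$, then $D(a,b)\ge\frac12a\log(a/b)$, while $D(\alpha a,\alpha'b)\le2a\log(4a/b)\le3a\log(a/b)$.

**(c)** Average the inequality $D(r_a,s_a)\le s_a+2r_a\log M$ over $a$. ∎

### H.3 Proof of Lemma 3

Parts (a) and (b) follow by substitution in (2).

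For (c), $\bar s\le z$ gives $\gamma\bar s\le1$, so the weights are valid. Their sum is at least $\frac{S-1}{S}(e^h-1)(1-\gamma)z\ge\frac23\gamma z\ge hz/2$.

For (d), the entries sum to $Sb$, and $s_1=\max\{\gamma,1/m\}\in[1/m,1]$. The entries with $a\notin\{1,x^i\}$ lie in $[b,3b]$. This interval is contained in $[1,m]$ because $\gamma m^2\ge3$. Every entry is thus at least $\gamma\bar s=s_1$, so the weights are valid and $w_1=0$. ∎

### H.4 Proof of Lemma 4

Write $\tilde w_a=\alpha_a'hs_a/S$. By (2) and (3), $\alpha_a'\in[1/2,1+h]$ and $1-\alpha_a'\le h\bar s/s_a$. Hence $(\alpha_a'-1)^2\le h^2+h\bar s/s_a$. Lemma 2 gives

$$
\Delta:=\sum_{a\ne x^i}D(\nu(a),\tilde w_a)\lesssim h\ell+\kappa^2h\bar r+h^2\bar s\lesssim h\ell+\kappa h\bar r .
$$

Let $V=\sum_{a\ne x^i}\nu(a)\le3\kappa$. By subadditivity, $D(V,W)\le\Delta$.

*Case $W\le1/2$.* By Lemma 2(a),

$$
\mathrm{KL}(\nu\|\tilde P^i)=\Delta+D(1-V,1-W)\le\Delta+2(V-W)^2\le5\Delta .
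$$

Only weak symbols can satisfy $P^i(a)<\tilde P^i(a)$. For these, (5) and Lemma 2(a) give $r_a\le4h\bar s+2D(r_a,s_a)$. Their total $\nu$-mass is thus at most $8h^2\bar s+4h\ell\lesssim h\ell+\kappa h\bar r$.

*Case $W>1/2$.* From $W\le2V+2\Delta$ we get $\Delta\ge W/4>1/8$. Every probability is therefore at most $8\Delta$. Also,

$$
\mathrm{KL}(\nu\|\tilde P^i)\le(\Delta+V-W)+V\log(2W)+\log2\le\Delta+\log2\lesssim\Delta .
$$

This proves the lemma in both cases. ∎

### H.5 Proof of Lemma 5

Since conditioning reduces entropy, $\mathrm{TC}_k\le\sum_iI(X_v^i;X_v^{-i}\mid X_u)$. Define $I_i(t)=I(X_t^i;X_v^{-i}\mid X_u^{-i})$. The token $X_u^i$ is obtained from $X_v^i$ by independent noise, so the chain rule gives

$$
I(X_v^i;X_v^{-i}\mid X_u)=I_i(v)-I_i(u).
$$

Let $f_t$ be the law of $X_t^i$ given $(X_v^{-i},X_u^{-i})$, and let $g_t$ be its law given $X_u^{-i}$. Then $I_i(t)=\mathbb E\,\mathrm{KL}(f_t\|g_t)$. By Taylor's formula,

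$$
\mathrm{KL}(f_t\|g_t)=\int_0^1(1-\sigma)\sum_a\frac{(f_t(a)-g_t(a))^2}{\sigma f_t(a)+(1-\sigma)g_t(a)}\,d\sigma .
$$

Passing from $t=v$ to $t=u$ multiplies each numerator by $e^{-2h}$. Each denominator is at least $(1-e^{-v})/S$ at time $v$, and increases by at most $\gamma/S$. It therefore grows by a factor of at most $1+\gamma/(1-e^{-v})\le1+3\kappa$. Thus $I_i(u)\ge(1-5\kappa)I_i(v)$.

By data processing and the Markov property,

$$
I_i(v)-I_i(u)\le5\kappa I_i(0)=5\kappa\big[I(X_0^i;X_v^{-i})-I(X_0^i;X_u^{-i})\big].
$$

Over the grid, the bracket telescopes to at most $\log S$. Summing over $i$ proves the lemma. ∎
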